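# On the exact order of the distinguishing advantage in noisy compressed encryption with Hadamard–DCT sensing matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu (2017) proposed a compressed sensing (CS) cryptosystem whose $M\times N$ sensing matrix is a partial unitary matrix embedding a secret keystream. Modeling the ciphertext as Gaussian, he bounded the relative entropy and the Hellinger distance between encryptions of $K$-sparse plaintexts of equal energy. These bounds do not decrease with $N$. In this paper, we keep his assumption of a uniformly random keystream, remove the Gaussian model, and let the adversary choose the plaintexts after seeing the public subsampling operator.

Let PNR be the plaintext-to-noise power ratio. For the Hadamard–DCT system with $M\ge K\log^5N$ and $\mathrm{PNR}\le N/(12MK\log N)$, we prove that, with high probability over the subsampling, the worst-case total variation and Hellinger distances both have the order

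$$\min\Big\{1,\ \frac{\mathrm{PNR}}{1+\mathrm{PNR}}\,M\sqrt{K/N}\Big\},$$

with no logarithmic gap. The same holds for the Hadamard–Walsh system after a public random column permutation. Without the permutation, we obtain a weaker bound that decays polynomially in $N$. The lower bound holds for every subsampling operator and every PNR, so low compression and sparsity ratios alone do not give indistinguishability. Finally, a lattice attack shows that the Gaussian model fails for the Walsh system at very high PNR.

**Keywords:** Brascamp–Lieb inequality, Compressed encryption, Hellinger distance, Indistinguishability, Relative entropy, Total variation distance

## 1 Introduction

Compressed sensing (CS) [1, 2] acquires a sparse signal through a few linear measurements. If the sensing matrix is secret, the measurements also serve as a ciphertext. Renewing a dense random matrix at each encryption is expensive, and Yu [3] therefore proposed a structured matrix that needs only $N$ fresh keystream bits. A plaintext is transformed by a public unitary matrix, multiplied entrywise by the keystream, transformed by a Hadamard matrix, and subsampled.

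The main security results of [3] concern $K$-sparse plaintexts of equal energy. Put $t=K\mu^2\cdot\mathrm{PNR}$, where $\mu$ is the largest magnitude of an entry of the first transform. Assuming Gaussian ciphertext distributions $p_1,p_2$, Theorems 1 and 2 of [3] state that

$$D(p_1\|p_2)\le\frac M2\big(t-\log(1+t)\big),\qquad d_{\rm H}^2(p_1,p_2)\le1-\Big(\frac{2\sqrt{t+1}}{t+2}\Big)^{M/4}.\tag{1}$$

These bounds do not involve $N$, and they are small only if the noise dominates the signal. Remark 2 of [3] notes that the simulated distances decrease with $N$ and that (1) should be improvable. Moreover, the actual ciphertext is not Gaussian. It is a discrete vector plus noise, and the ordinary central limit theorem gives no adequate control of its total variation (TV) distance when the dimension or the PNR grows.

In this paper, we analyze the actual ciphertext distribution. We first prove a Gaussian approximation whose error, below an explicit PNR limit, is of lower order than the worst-case leakage through the covariance. We then bound that leakage from above, uniformly over sparse plaintexts, and construct plaintexts that attain the bound. Under the conditions listed in Section 2.3, this determines the adversary's advantage up to absolute constants.

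Section 2 gives notations, prior works and a summary of the results. Section 3 describes the cryptosystem. Section 4 presents the security bounds, and Section 5 presents the attacks that limit them. Section 6 concludes, and the main proofs are in the Appendices.

## 2 Background

### 2.1 Notations

Throughout, $N=2^n\ge4$ and $2\le K,M\le N$. Indices start at $0$, logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $e_u$ is a standard basis vector. As in [3], a real $N\times N$ matrix $\mathbf U$ is called unitary if $\mathbf U^T\mathbf U=N\mathbf I$, and $\mu(\mathbf U)$ is the largest magnitude of its entries.

The Walsh–Hadamard matrix is $\mathbf W(j,u)=(-1)^{j\cdot u}$, with indices read in $\mathbb F_2^n$. The discrete cosine transform (DCT) matrix has $\mathbf D(0,u)=1$ and $\mathbf D(j,u)=\sqrt2\cos\frac{\pi j(2u+1)}{2N}$ for $j\ge1$.

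For densities $p,q$, we write $D(p\|q)=\int p\log(p/q)$, $d_{\rm TV}=\frac12\int|p-q|$ and $d_{\rm H}^2=1-\int\sqrt{pq}$. We use the standard inequalities

$$d_{\rm H}^2\le d_{\rm TV}\le\sqrt2\,d_{\rm H},\qquad \max\{d_{\rm H}^2,d_{\rm TV}^2\}\le D/2.\tag{2}$$

### 2.2 Prior works

Rachlin and Baron [4] showed that CS encryption is not perfectly secret. Bianchi, Bioglio and Magli [5] proved that a one-time Gaussian matrix reveals only the plaintext energy. For circulant matrices, the ciphertext covariance also depends on the plaintext, and this leakage was studied in [6, 7]. Other works treat Bernoulli [8, 9], finite-precision [10] and sparse [11] matrices, whose rows use independent secret entries. In the system of [3], all rows share the same $N$ secret signs. We know of no improvement of (1) for this system.

Our Gaussian approximation combines classical exponential tilting with Ball's use of Fourier inversion and the geometric Brascamp–Lieb inequality [12]. The closest work is that of Zhilova [13]. She uses the same inequality to bound the density of a Gaussian-smoothed sum $\sum s_ja_j$ with random signs, and obtains a normal approximation over convex sets with error of order $(\sum\|a_j\|^4)^{1/2}$. We claim no novelty for that method. Our lower bound needs a smaller error, and Lemma 1 gives the order $\sum\|a_j\|^4$, plus an explicit noise term, in both TV distance and relative entropy. Smoothed entropic limit theorems in fixed dimension appear in [14].

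We also use a concentration theorem of Brugiapaglia, Dirksen, Jung and Rauhut [15], the Gaussian TV estimate of Devroye, Mehrabian and Reddad [16], the completion method for $m$-sequences (see [17]), and an $L^1$ estimate for Walsh functions that goes back to Mauduit and Rivat [18] and Bourgain [19].

### 2.3 Summary of contributions

Define

$$\rho=\frac{\mathrm{PNR}}{1+\mathrm{PNR}},\qquad \eta=\rho M\sqrt{K/N}.$$

All results assume a uniformly random keystream and $K$-sparse plaintexts of equal energy.

The main result is Theorem 3. For the Hadamard–DCT system, and for the Hadamard–Walsh system with a public random column permutation, the worst-case TV and Hellinger distances have the order $\min\{1,\eta\}$ with high probability. This requires $M\ge K\log^5N$ and $\mathrm{PNR}\le N/(12MK\log N)$. In the same setting and for small $\eta$, Corollary 1 improves the relative entropy bound in (1) by a factor of order at least $(1+\mathrm{PNR})N/M$.

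Under the same PNR limit, Corollary 2 gives weaker bounds for every $M$ and every subsampling operator, including for the unpermuted Walsh system. Theorem 4 gives the lower bound without restrictions on the subsampling or the PNR. Theorem 5 shows that a PNR limit is necessary for the Walsh system.

## 3 Mathematical model

### 3.1 CS encryption

**Definition 1** ([3]) *A plaintext $x\in\mathbb R^N$ is encrypted as*

$$r=\frac1{\sqrt{MN}}\mathbf R_\Omega\mathbf U_1\,\mathrm{diag}(s)\,\mathbf U_2x+\mathbf n,\qquad \mathbf n\sim\mathcal N(0,\sigma^2\mathbf I),\quad\sigma>0.$$

*Here $\mathbf U_1,\mathbf U_2$ are public unitary matrices, $\mathbf U_1$ has entries $\pm1$, the public operator $\mathbf R_\Omega$ selects the distinct rows $\Omega=\{\omega_0,\dots,\omega_{M-1}\}$, and $s\in\{\pm1\}^N$ is the secret keystream.*

Plaintexts belong to the set $\mathcal X$ of vectors with at most $K$ nonzero entries and a fixed energy $\|x\|^2=\mathcal E>0$. We write $\mathrm{PNR}=\mathcal E/(M\sigma^2)$ and $\mu=\mu(\mathbf U_2)\ge1$.

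The choices in [3] are $\mathbf U_2\in\{\mathbf W,\mathbf D\}$, for which $\mu^2\le2$, and $\mathbf U_1=\mathbf H$. The matrix $\mathbf H$ has ones in row $0$ and column $0$, and $\mathbf H(k,j)=(-1)^{d_{k+j-2}}$ elsewhere, where $(d_i)$ is a binary $m$-sequence of period $N-1$. By the shift-and-add property [20], the rows of $\mathbf H$ form a group under entrywise multiplication. So do the rows of $\mathbf H\mathbf\Pi$ for any permutation matrix $\mathbf\Pi$.

**Definition 2** *The system is in the* standard configuration *if $M\ge K\log^5N$, the set $\Omega$ is uniformly random, and one of the following holds:*

1. *$\mathbf U_1=\mathbf H$ and $\mathbf U_2=\mathbf D$;*
2. *$\mathbf U_1=\mathbf H\mathbf\Pi$ and $\mathbf U_2\in\{\mathbf W,\mathbf D\}$, where $\mathbf\Pi$ is a public uniformly random permutation matrix independent of $\Omega$.*

The order $K\log^5N$ is the number of measurements used in Section 3.3 of [3] to guarantee stable decryption.

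### 3.2 Keystream and ciphertext distribution

We retain the keystream model of [3].

**Assumption 1** *The entries of $s$ are independent uniform signs, independent of the noise and of the public choices. The keystream and the noise are drawn afresh at each encryption.*

Let $h_j\in\{\pm1\}^M$ be column $j$ of $\mathbf R_\Omega\mathbf U_1$, and put $y=\mathbf U_2x/(\sqrt N\|x\|)$. Orthogonality and the Cauchy–Schwarz inequality give

$$\sum_jh_jh_j^T=N\mathbf I,\qquad\sum_jy_j^2=1,\qquad\sum_jy_j^4\le\max_jy_j^2\le\frac{\mu^2K}N.\tag{3}$$

Rescaling the ciphertext changes no distance, so we work with

$$z=\frac r{\sqrt{\mathcal E/M+\sigma^2}}=\sqrt\rho\sum_js_jy_jh_j+\sqrt{1-\rho}\,\xi,\qquad\xi\sim\mathcal N(0,\mathbf I).\tag{4}$$

Let $p_x$ be the density of $z$ for fixed public matrices. Its mean is zero, and its covariance is

$$\Sigma_x=\mathbf I+\rho\Delta_x,\qquad\Delta_x=\sum_jy_j^2\,(h_jh_j^T-\mathbf I).$$

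Let $g_x$ and $q$ be the densities of $\mathcal N(0,\Sigma_x)$ and $\mathcal N(0,\mathbf I)$. The analysis in [3] replaces $p_x$ by $g_x$.

## 4 Security analysis

In the indistinguishability experiment, an adversary sees the public matrices, chooses $x_1,x_2\in\mathcal X$, and receives an encryption of one of them, selected at random. The best probability of identifying it is $\frac12+\frac12A_{\rm TV}$, where

$$A_{\rm TV}=\sup_{x_1,x_2\in\mathcal X}d_{\rm TV}(p_{x_1},p_{x_2}).$$

Define $A_{\rm H}$ in the same way from $d_{\rm H}$, and put $F=\max_{x\in\mathcal X}\|\Delta_x\|_F$. The quantity $F$ does not depend on the PNR. Our upper bounds use the noise condition

$$\mathrm{PNR}\le\frac N{6\mu^2MK\log N}.\tag{5}$$

### 4.1 Relative entropy

We first quantify the error of the Gaussian model.

**Theorem 1** *Fix any $\mathbf U_1,\mathbf U_2,\Omega$ as in Definition 1. Suppose that $x\in\mathcal X$ satisfies $\rho\|\Delta_x\|_F\le\frac12$, and that $3\mu^2MK\cdot\mathrm{PNR}\le N$. Then*

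$$\max\{D(p_x\|g_x),\,d_{\rm TV}(p_x,g_x)\}\le\varepsilon:=28\mu^2\eta^2+20\rho M\exp\Big(-\frac N{6\mu^2MK\cdot\mathrm{PNR}}\Big),$$

*and $D(p_x\|q)\le\rho^2\|\Delta_x\|_F^2+\varepsilon$. If in addition (5) holds or $\mathrm{PNR}\le1$, then $\varepsilon\le268\mu^2\eta^2$.*

*Proof* Given in the Appendices. □

It remains to bound $F$. For this purpose, define the second-order coherence

$$\beta=\beta(\mathbf U_1,\mathbf U_2)=\frac1{\sqrt N}\max_{k\ne l}\ \max_{u,v}\Big|\sum_j\mathbf U_1(k,j)\mathbf U_1(l,j)\mathbf U_2(j,u)\mathbf U_2(j,v)\Big|.$$

**Theorem 2** *The following statements hold.*

*(a) For every $\Omega$, $F\le\beta MK/\sqrt N$.*

*(b) For fixed $x\in\mathcal X$ and uniformly random $\Omega$, $\mathbb E\|\Delta_x\|_F^2\le\mu^2M^2K/N$.*

*(c) Let $\mathbf U_1=\mathbf H\mathbf\Pi$ for a fixed permutation matrix $\mathbf\Pi$, let $\bar\beta\ge\max\{\beta,2\}$, and let $\Omega$ be uniformly random. With probability at least $1-1/N$,*

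$$F^2\le C\mu^2\frac{MK}N\Big(M+K\bar\beta^2\log N\,\log^2(K\bar\beta)\Big).$$

*(d) We have $\beta(\mathbf H,\mathbf D)\le C\log N$ and $\beta(\mathbf H,\mathbf W)\le CN^{0.443}$. For fixed $\mathbf U_2$ and uniformly random $\mathbf\Pi$, we have $\beta(\mathbf H\mathbf\Pi,\mathbf U_2)\le5\mu^2\sqrt{\log N}$ with probability at least $1-1/N$.*

*Proof* Given in the Appendices. □

In the standard configuration, apply (c) and (d) with $\bar\beta=C\log N$. With probability at least $1-2/N$,

$$F\le C_1M\sqrt{K/N}\tag{6}$$

for an absolute constant $C_1\ge1$.

**Corollary 1** *In the standard configuration, suppose that (6) holds and $\eta\le1/(2C_1)$. Then $D(g_{x_1}\|g_{x_2})\le8C_1^2\eta^2$ for all $x_1,x_2\in\mathcal X$. If (5) also holds, then $D(p_x\|q)\le C\eta^2$ for all $x\in\mathcal X$, and the mutual information satisfies $I(x;r)\le C\eta^2$ for every distribution of plaintexts on $\mathcal X$.*

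*Proof* Apply $\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$ to the eigenvalues of $\Sigma_{x_2}^{-1}\Sigma_{x_1}$. Since both covariances are at least $\frac12\mathbf I$,

$$D(g_{x_1}\|g_{x_2})\le\tfrac12\big\|\Sigma_{x_2}^{-1/2}(\Sigma_{x_1}-\Sigma_{x_2})\Sigma_{x_1}^{-1/2}\big\|_F^2\le8\rho^2F^2.$$

The rest follows from Theorem 1 and $I(x;r)\le\sup_xD(p_x\|q)$. □

**Remark 1** The relative entropy bounded in (1) is $D(g_{x_1}\|g_{x_2})$. Since $t-\log(1+t)\ge t^2/(2+2t)$, the bound in (1) is at least $MK\rho\,\mathrm{PNR}/4=\eta^2(1+\mathrm{PNR})N/(4M)$. This gives the improvement factor stated in Section 2.3. For the actual distributions, we bound the relative entropy to the common reference $q$ rather than $D(p_{x_1}\|p_{x_2})$.

### 4.2 Hellinger and total variation distances

We can now state the main result.

**Theorem 3** *(a) For any $\mathbf U_1,\mathbf U_2,\Omega$ as in Definition 1, condition (5) implies*

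$$A_{\rm H}\le4\rho F+24\mu\eta.\tag{7}$$

*(b) In the standard configuration, with probability at least $1-2/N$ over the public choices, the following holds for every $\mathrm{PNR}\le N/(12MK\log N)$:*

$$c\min\{1,\eta\}\le A_{\rm TV}\le\sqrt2\,A_{\rm H}\le C\min\{1,\eta\}.$$

*Proof* Under (5), every $x\in\mathcal X$ satisfies

$$d_{\rm H}(p_x,q)\le2\rho\|\Delta_x\|_F+12\mu\eta.\tag{8}$$

If $\rho\|\Delta_x\|_F>\frac12$, this follows from $d_{\rm H}\le1$. Otherwise it follows from Theorem 1 and (2). The triangle inequality gives (7). The upper bound in (b) follows from (6), (7) and $A_{\rm H}\le1$. The lower bound is Theorem 4 below. □

**Corollary 2** *Assume (5). For $\mathbf U_1=\mathbf H$ and every $\Omega$,*

$$A_{\rm H}\le\begin{cases}C\rho MK\,N^{-1/2}\log N,&\mathbf U_2=\mathbf D,\\ C\rho MK\,N^{-0.057},&\mathbf U_2=\mathbf W.\end{cases}$$

*For any $\mathbf U_1,\mathbf U_2$, if $x_1,x_2\in\mathcal X$ are fixed before a uniformly random $\Omega$ is drawn, then $\mathbb E\,d_{\rm H}(p_{x_1},p_{x_2})\le28\mu\eta$.*

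*Proof* Combine (7) with Theorem 2(a) and (d), and (8) with Theorem 2(b). □

**Remark 2** Fix $K$ and the PNR, and let $M=O(K\log^2N)$. Corollary 2 shows that both systems of [3] are asymptotically indistinguishable for every $\Omega$. This proves the decay observed numerically in Remark 2 of [3], for the actual ciphertexts and worst-case plaintexts.

The bounds also determine how many encryptions can be made with the same public matrices.

**Corollary 3** *In the standard configuration, assume (5), (6) and $\eta\le1/(2C_1)$. Suppose an adversary adaptively submits $L$ pairs from $\mathcal X$ and receives encryptions of either all first members or all second members. The TV distance between the two transcripts is at most $C\eta\sqrt L$. Repeating one suitable pair gives a TV distance of at least $1-e^{-c\eta^2L}$.*

*Proof* Compare each transcript with the one in which all replies are independent samples of $q$. By the chain rule and Corollary 1, the relative entropy is at most $CL\eta^2$. Now (2) and the triangle inequality give the upper bound. By Theorem 4, some pair has $d_{\rm H}^2\ge c\eta^2$. Repeating it gives squared Hellinger distance at least $1-(1-c\eta^2)^L$, and (2) gives the lower bound. □

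## 5 Distinguishing attacks

### 5.1 An attack on the covariance

Plaintexts supported on subspaces or arithmetic progressions concentrate $y$ on about $N/K$ coordinates. Averaging over such plaintexts shows that no choice of $\Omega$ hides all of them.

**Theorem 4** *Let $\mathbf U_2\in\{\mathbf W,\mathbf D\}$. For every $\mathbf U_1$ and $\Omega$ as in Definition 1, and every $\mathrm{PNR}>0$,*

$$F\ge\frac M{18}\sqrt{\frac KN}\qquad\text{and}\qquad A_{\rm TV}\ge c\min\{1,\rho F\}.$$

*In particular, $A_{\rm TV}\ge c\min\{1,\eta\}$.*

*Proof* Given in the Appendices. □

**Remark 3** At a fixed PNR, indistinguishability requires $M^2K=o(N)$. For example, $K=2$ and $M=\lceil N^{2/3}\rceil$ give $M/N\to0$ and $K/N\to0$, but the advantage stays bounded away from zero. Once the plaintext pair is given, the test in the proof only adds noise and thresholds a quadratic form.

### 5.2 An attack on the lattice structure

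When $\mathbf U_2=\mathbf W$, some plaintexts produce noiseless ciphertexts on a lattice. The lattice remains detectable under weak noise.

**Theorem 5** *Let $\mathbf U_1=\mathbf H\mathbf\Pi$ for any permutation matrix $\mathbf\Pi$, let $\mathbf U_2=\mathbf W$, and let $K$ be a power of two. For every $\Omega$,*

$$A_{\rm TV}\ge\tfrac13\exp\Big(-\frac{2\pi^2N}{K\cdot\mathrm{PNR}}\Big).$$

*If $M$ is also a power of two, there is an $\Omega$ for which*

$$A_{\rm TV}\ge\tfrac13\exp\Big(-\frac{2\pi^2N}{MK\cdot\mathrm{PNR}}\Big).$$

*Proof* Given in the Appendices. □

**Remark 4** In the second bound, take $\mathbf\Pi=\mathbf I$, $MK\le N^{0.01}$ and $\mathrm{PNR}=1000N/(MK\log N)$. Then $A_{\rm TV}\ge\frac13N^{-0.02}$. By Theorem 2, both the right side of (7) and the TV distance in the Gaussian model are $O(N^{-0.047})$. Thus the Gaussian model fails here, and in Theorem 3(a) the order of the PNR limit (5) cannot be increased.

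## 6 Conclusions

For a uniformly random keystream and sparse plaintexts of equal energy, we determined the order of the distinguishing advantage in the standard configuration, for $\mathrm{PNR}\le N/(12MK\log N)$. With high probability it is $\min\{1,\eta\}$, and for small $\eta$ the number of encryptions needed for a constant advantage has the order $\eta^{-2}$. At a fixed PNR, the advantage is therefore at best polynomially small in $N$.

Two questions remain open. For the unpermuted pair $(\mathbf H,\mathbf W)$, our upper and lower bounds do not match when the plaintexts depend on $\Omega$. We also do not know the best PNR limit for the DCT or for a typical $\Omega$. The constants have not been optimized, and the results give no numerical guarantee at small sizes such as $N=1024$.

## Appendices

### A Gaussian comparison lemma

We use the geometric Brascamp–Lieb inequality [12]. If unit vectors $u_i\in\mathbb R^M$ and weights $c_i>0$ satisfy $\sum c_iu_iu_i^T=\mathbf I$, then nonnegative integrable functions $\psi_i$ satisfy

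$$\int_{\mathbb R^M}\prod_i\psi_i(u_i^T\theta)^{c_i}\,d\theta\le\prod_i\Big(\int_{\mathbb R}\psi_i\Big)^{c_i}.$$

Taking traces shows that $\sum c_i=M$.

**Lemma 1** *Let $a_j\in\mathbb R^M$ be finitely many nonzero vectors, and put $b_j=\|a_j\|$, $A=\sum a_ja_j^T$ and $S=\mathbf I-A$. Suppose that $S\succeq\tau A$ and $\max_jb_j^2\le\tau$ for some $\tau\in(0,1]$. Let $f$ be the density of $X=\sum s_ja_j+G$, where the uniform signs $s_j$ and $G\sim\mathcal N(0,S)$ are independent. Then*

$$\max\{D(f\|q),\,d_{\rm TV}(f,q)\}\le7\sum_jb_j^4+10\sum_jb_j^2e^{-\tau/(2b_j^2)}.$$

*Proof* The assumptions imply $S\succ0$. We bound $f(u)/q(u)$ at each $u\in\mathbb R^M$.

*Step 1: tilting.* Put

$$\Lambda(u)=\log\mathbb Ee^{u^TX}=\sum_j\log\cosh(a_j^Tu)+\tfrac12u^TSu\le\tfrac12\|u\|^2,$$

and let $f_u(z)=e^{u^Tz-\Lambda(u)}f(z)$. Then $f(u)\le e^{-\|u\|^2/2}f_u(u)$.

Under the tilted law, the signs are independent with means $\tanh(a_j^Tu)$, and the independent Gaussian part is $\mathcal N(Su,S)$. Put $v_j=\cosh^{-2}(a_j^Tu)\in(0,1]$. The characteristic function of the $j$th tilted sign has modulus $(1-v_j\sin^2w)^{1/2}\le e^{-v_j\sin^2(w)/2}$ at $w$. Fourier inversion gives

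$$\frac{f(u)}{q(u)}\le(2\pi)^{-M/2}\int\exp\Big(-\frac12\sum_jv_j\sin^2(a_j^T\theta)-\frac12\theta^TS\theta\Big)d\theta.$$

*Step 2: reduction to one dimension.* Write $S-\tau A=\sum_l\gamma_l\gamma_l^T$ with nonzero vectors $\gamma_l$. Then $(1+\tau)\sum a_ja_j^T+\sum\gamma_l\gamma_l^T=\mathbf I$. In the Brascamp–Lieb inequality, give the direction $a_j/b_j$ the weight $(1+\tau)b_j^2$ and the function

$$\psi_j(t)=\exp\Big(-\frac{v_j\sin^2(b_jt)+\tau b_j^2t^2}{2(1+\tau)b_j^2}\Big).$$

Give the direction $\gamma_l/\|\gamma_l\|$ the weight $\|\gamma_l\|^2$ and the function $e^{-t^2/2}$. Since the weights sum to $M$,

$$\frac{f(u)}{q(u)}\le\prod_jJ_j^{(1+\tau)b_j^2},\qquad J_j=\frac1{\sqrt{2\pi b_j^2}}\int_{\mathbb R}\exp\Big(-\frac{v_j\sin^2w+\tau w^2}{2(1+\tau)b_j^2}\Big)dw.\tag{9}$$

*Step 3: the scalar integral.* For $\alpha>0$, we claim that

$$Q(\alpha):=\frac1{\sqrt{2\pi\alpha}}\int_{-\pi/2}^{\pi/2}e^{-\sin^2(w)/(2\alpha)}dw\le\min\{\pi/2,\ 1+2\alpha\}.$$

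The first bound follows from $|\sin w|\ge2|w|/\pi$. For the second, the integral equals $2\,\mathbb E\arcsin\min\{1,\sqrt{2\alpha Y}\}$, where $Y$ is exponential with mean one. For $t\ge0$ we have $\arcsin\min\{1,t\}\le t+(\frac\pi2-1)t^3$. Together with $\mathbb EY^{1/2}=\sqrt\pi/2$ and $\mathbb EY^{3/2}=3\sqrt\pi/4$, this gives $Q(\alpha)\le1+3(\frac\pi2-1)\alpha\le1+2\alpha$.

Drop the index $j$. We have $v\sin^2w+\tau w^2\ge(1+\tau)v\sin^2w$. Hence the interval $|w|\le\pi/2$ contributes at most

$$v^{-1/2}Q(b^2/v)\le v^{-3/2}(1+2b^2)$$

to $J$. On $|w-k\pi|\le\pi/2$ with $k\ne0$, use $1+\tau\le2$ and $|w|\ge(2|k|-1)\pi/2$. This interval contributes at most

$$\sqrt{2/v}\ Q(2b^2/v)\exp\Big(-\frac{\pi^2\tau(2|k|-1)^2}{16b^2}\Big).$$

Since $\tau/b^2\ge1$ and $(2|k|-1)^2\ge1+8(|k|-1)$, the sum over $k\ne0$ is at most

$$\frac{\sqrt2\,\pi}{1-e^{-\pi^2/2}}\,v^{-1/2}e^{-\pi^2\tau/(16b^2)}\le5v^{-1/2}e^{-\tau/(2b^2)}.$$

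Therefore $J\le v^{-3/2}(1+2b^2+5e^{-\tau/(2b^2)})$.

*Step 4: integration.* We have $-\log v_j\le(a_j^Tu)^2$. By (9),

$$\log\frac{f(u)}{q(u)}\le R(u):=\sum_jb_j^2\Big(3(a_j^Tu)^2+4b_j^2+10e^{-\tau/(2b_j^2)}\Big).$$

Thus $D(f\|q)\le\mathbb ER(X)$. Since $R\ge0$, we also have

$$d_{\rm TV}(f,q)=\mathbb E\Big(1-\frac{q(X)}{f(X)}\Big)_+\le\mathbb E\big(1-e^{-R(X)}\big)\le\mathbb ER(X).$$

Finally, $X$ has identity covariance, so $\mathbb E(a_j^TX)^2=b_j^2$. □

### Proof of Theorem 1

The eigenvalues of $\Sigma_x$ lie in $[\frac12,\frac32]$. Apply Lemma 1 to $\Sigma_x^{-1/2}z$, omitting zero vectors, with

$$a_j=\sqrt\rho\,y_j\Sigma_x^{-1/2}h_j,\qquad S=(1-\rho)\Sigma_x^{-1},\qquad\tau=\tfrac23(1-\rho).$$

Then $S\succeq\tau\mathbf I\succeq\tau A$ and $b_j^2\le2\rho My_j^2$. By (3),

$$\frac\tau{b_j^2}\ge\frac N{3\mu^2MK\cdot\mathrm{PNR}}\ge1,\qquad\sum b_j^2\le2\rho M,\qquad\sum b_j^4\le4\mu^2\eta^2.$$

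Both distances are invariant under invertible linear maps, so the first assertion follows.

The function $\log(g_x/q)$ is quadratic, and $p_x$ and $g_x$ have the same first two moments. Hence $D(p_x\|q)=D(p_x\|g_x)+D(g_x\|q)$. In terms of the eigenvalues $\lambda_i$ of $\Sigma_x$,

$$D(g_x\|q)=\tfrac12\sum_i(\lambda_i-1-\log\lambda_i)\le\sum_i(\lambda_i-1)^2=\rho^2\|\Delta_x\|_F^2.$$

If $\mathrm{PNR}\le1$, the inequality $e^{-t}\le1/t$ bounds the second term of $\varepsilon$ by $120(1+\mathrm{PNR})\mu^2\eta^2\le240\mu^2\eta^2$. If $\mathrm{PNR}>1$ and (5) holds, then $\rho>\frac12$, and that term is at most $20\rho M/N\le40\mu^2\eta^2$. □

### Proof of Theorem 2

Since $\Delta_x$ is invariant under scaling of $x$, take $\|x\|=1$. Then $\|x\|_1^2\le K$.

*(a)* The diagonal of $\Delta_x$ is zero. Expanding $y_j^2$ shows that each other entry has magnitude at most $\beta\|x\|_1^2/\sqrt N$.

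*(b)* The off-diagonal entries of $\Delta_x$ are sampled from those of $\mathbf U_1\mathrm{diag}(y_j^2)\mathbf U_1^T$. This matrix has squared Frobenius norm $N^2\sum y_j^4\le N\mu^2K$. Each pair of distinct rows is selected with probability $\frac{M(M-1)}{N(N-1)}\le M^2/N^2$.

*(c)* We use the following statement, which is Theorem 1.1 of [15]. There are absolute constants $\kappa,c_0,c_1>0$ with the following property. Let $X_1,\dots,X_m$ be independent copies of $X\in\mathbb C^d$ with $\|X\|_\infty\le B$. Let $T\subseteq\{f:\|f\|_1\le\sqrt s\}$ and $\delta\in(0,\kappa)$, and suppose that $m\ge c_0B^2\delta^{-2}s\log(ed)\log^2(sB^2/\delta)$. Then, with probability at least $1-2e^{-\delta^2m/(sB^2)}$,

$$\sup_{f\in T}\Big|\frac1m\sum_i|\langle f,X_i\rangle|^2-\mathbb E|\langle f,X\rangle|^2\Big|\le c_1\delta\Big(1+\sup_{f\in T}\mathbb E|\langle f,X\rangle|^2\Big).$$

Let $\chi_0=\mathbf 1,\chi_1,\dots,\chi_{N-1}$ be the rows of $\mathbf U_1$, and put $B_t=N^{-1}\mathbf U_2^T\mathrm{diag}(\chi_t)\mathbf U_2$. For $k\ne l$, the entry $\Delta_x(k,l)$ equals $x^TB_tx=\sum_jy_j^2\chi_t(j)$, where $\chi_t=\chi_{\omega_k}\chi_{\omega_l}$. For fixed $k$, distinct $l$ give distinct $t\ge1$. By orthogonality,

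$$\sum_t(x^TB_tx)^2=N\sum_jy_j^4\le\mu^2K.\tag{10}$$

If $M>N/2$, then (10) gives $F^2\le\mu^2MK\le2\mu^2M^2K/N$, as required.

Let $M\le N/2$. Order $\Omega$ uniformly at random, fix $k$, and condition on $\omega_k$. The indices $t$ occurring in row $k$ form a uniform $(M-1)$-subset of $\{1,\dots,N-1\}$. Realize this subset as the first $M-1$ distinct values of an independent uniform sequence $t_1,t_2,\dots$. For a sufficiently large absolute constant $C'\ge4$, put

$$m=\big\lceil C'\big(M+K\bar\beta^2\log N\log^2(K\bar\beta)\big)\big\rceil.$$

Until the subset is complete, each draw is new with probability at least $\frac12$. By Hoeffding's inequality, the first $m$ draws contain the subset except with probability $e^{-m/8}\le N^{-3}$.

Apply the quoted theorem with $X_i=\sqrt NB_{t_i}\in\mathbb R^{N^2}$, $B=\bar\beta$, $s=K$ and $\delta=\kappa/2$. Take for $T$ the set of matrices $xx^T/\sqrt K$ with $x$ a $K$-sparse unit vector. Their entrywise $\ell_1$ norms are at most $\sqrt K$, and (10) gives $\mathbb E\langle f,X\rangle^2\le2\mu^2$. Except with probability $N^{-3}$, all such $x$ therefore satisfy

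$$\sum_{i\le m}(x^TB_{t_i}x)^2\le C\mu^2mK/N.$$

On these two events, this bounds the squared norm of row $k$ of $\Delta_x$, uniformly in $x$. A union bound and a sum over the $M$ rows prove (c).

*(d)* Write $e(\theta)=e^{2\pi\mathrm i\theta}$. A product of two distinct rows of $\mathbf H$ is a nonconstant row $\chi$. Except possibly at $j=0$, it agrees with a bipolar $m$-sequence of period $N-1$. The periodic autocorrelation of that sequence is $-1$ at every nonzero shift [20], so its unnormalized Fourier coefficients have modulus at most $\sqrt N$.

For a sequence $w$, put $P(\theta)=\sum_{j=0}^{N-1}w_je(j\theta)$. Fourier expansion modulo $N-1$ gives

$$\Big|\sum_j\chi(j)w_j\Big|\le2|w_0|+\frac{\sqrt N}{N-1}\sum_{l=0}^{N-2}\Big|P\Big(\frac l{N-1}\Big)\Big|.$$

On an interval $I$ of length $1/(N-1)$, we have $\sup_I|P|\le(N-1)\int_I|P|+\int_I|P'|$. Bernstein's inequality [21] gives $\int_0^1|P'|\le2\pi(N-1)\int_0^1|P|$. Hence

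$$\Big|\sum_j\chi(j)w_j\Big|\le2|w_0|+8\sqrt N\int_0^1|P|.\tag{11}$$

For $w_j=\mathbf D(j,u)\mathbf D(j,v)$, we have $w_0=1$ and $w_j=\cos\frac{\pi j(u-v)}N+\cos\frac{\pi j(u+v+1)}N$ for $j\ge1$. Thus $P+1$ is half a sum of four translates of $\sum_{j<N}e(j\theta)$, each of $L^1$ norm $O(\log N)$. By (11), $\beta(\mathbf H,\mathbf D)\le C\log N$.

For $w_j=\mathbf W(j,u)\mathbf W(j,v)$, we have $P(\theta)=\prod_{l<n}(1\pm e(2^l\theta))$. We remove two factors at a time, as in [18, 19]. For $\zeta=e^{\mathrm i\phi}$,

$$(|1+\zeta|+|1-\zeta|)^2=4+4|\sin\phi|,\qquad|1+\zeta^2|^2+|1-\zeta^2|^2=4.$$

Grouping even and odd $l$ and applying Cauchy–Schwarz, we obtain for any signs $\epsilon,\epsilon'$

$$\frac14\sum_{l=0}^3|1+\epsilon\,\mathrm i^l\zeta|\,|1+\epsilon'(-1)^l\zeta^2|\le\frac12\sqrt{8+4|\sin\phi|+4|\cos\phi|}\le\sqrt{2+\sqrt2}.$$

All factors of $P$ after the first two have period $\frac14$. Averaging over shifts by $\frac14$ and iterating gives $\int_0^1|P|\le2(2+\sqrt2)^{n/4}\le2N^{0.443}$. Now (11) bounds $\beta(\mathbf H,\mathbf W)$.

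For random $\mathbf\Pi$, each nonconstant row $\chi$ of $\mathbf H\mathbf\Pi$ is a uniform balanced sign vector. If $|w_j|\le\mu^2$, Hoeffding's inequality for sampling without replacement [22] gives

$$\Pr\Big[\big|\textstyle\sum_j\chi(j)w_j\big|\ge2t\Big]\le2e^{-t^2/(N\mu^4)}.$$

Take $t=\mu^2\sqrt{5N\log N}$ and a union bound over at most $N^3$ choices of $(\chi,u,v)$. The failure probability is at most $2N^{-2}\le1/N$. □

### Proof of Theorem 4

Put $O_j=h_jh_j^T-\mathbf I$. Then $\sum_jO_j=0$ and $\|O_j\|_F^2=M(M-1)$. Let $k$ be the largest power of two not exceeding $K$, so that $k\ge\max\{2,K/2\}$.

*Step 1: the bound on $F$ for $\mathbf W$.* Put $G(u)=N^{-1}\sum_j(-1)^{u\cdot j}O_j$. Then $G(0)=0$ and $\sum_u\|G(u)\|_F^2=M(M-1)$. For a subspace $V\subseteq\mathbb F_2^n$ of size $k$ and $a\in\mathbb F_2^n$, let $x_u$ be proportional to $(-1)^{u\cdot a}1_V(u)$. Then

$$y_j^2=\frac1N\sum_{u\in V}(-1)^{u\cdot(j+a)},\qquad\Delta_x=\sum_{u\in V}(-1)^{u\cdot a}G(u).$$

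Averaging $\|\Delta_x\|_F^2$ over $a$ and then over $V$ gives

$$F^2\ge\frac{k-1}{N-1}M(M-1)\ge\frac{M^2K}{8N}.$$

*Step 2: the bound on $F$ for $\mathbf D$.* For $m\in\mathbb Z_{2N}$, now put $G(m)=N^{-1}\sum_j\cos(\pi jm/N)\,O_j$. Then $G(0)=0$ and $G(-m)=G(m)$. Orthogonality of the cosines on $\mathbb Z_{2N}$ gives

$$\sum_m\|G(m)\|_F^2=\frac{N+1}NM(M-1).\tag{12}$$

By homogeneity, every $K$-sparse vector $x$ satisfies

$$\Big\|\frac1N\sum_j(\mathbf Dx)_j^2\,O_j\Big\|_F\le F\|x\|^2.\tag{13}$$

Fix $d\in\mathbb Z_{2N}$ of additive order at least $k$. Fix $\alpha\in\mathbb R^k$, and write $\hat\alpha(\theta)=\sum_{l<k}\alpha_le^{\mathrm il\theta}$. For odd $a\in\mathbb Z_{4N}$, the residues $a+2dl$ with $0\le l<k$ are distinct and odd. Each equals $\pm(2u_l+1)$ modulo $4N$ for a unique $u_l\in\{0,\dots,N-1\}$.

Put $x=\sum_l\alpha_le_{u_l}$. At most two values of $l$ share an index $u_l$, so $\|x\|^2\le2\|\alpha\|^2$. Also $(\mathbf Dx)_0=\hat\alpha(0)$, and for $j\ge1$,

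$$(\mathbf Dx)_j=\sqrt2\,\mathrm{Re}\big(e^{\mathrm i\pi ja/(2N)}\hat\alpha(\pi jd/N)\big).$$

For $0<j<N$, the average of $e^{\mathrm i\pi ja/N}$ over odd $a$ is zero. So the average of $(\mathbf Dx)_j^2$ is $|\hat\alpha(\pi jd/N)|^2$ for every $j$. By (13) and convexity,

$$\Big\|\frac1N\sum_j|\hat\alpha(\pi jd/N)|^2O_j\Big\|_F\le2F\|\alpha\|^2.$$

Apply this to $\alpha_l=k^{-1/2}\cos l\phi$ and to $\alpha_l=k^{-1/2}\sin l\phi$. The squared norms of these two vectors sum to one, and the two functions $|\hat\alpha(\theta)|^2$ sum to $\sum_{|l|<k}(1-|l|/k)\cos l\phi\cos l\theta$. The triangle inequality gives

$$\Big\|\sum_{l=1}^{k-1}(1-l/k)\cos(l\phi)\,G(ld)\Big\|_F\le F.$$

Square, average over $\phi\in[0,2\pi]$, and keep the terms with $l\le k/2$. This yields

$$\sum_{l=1}^{k/2}\|G(ld)\|_F^2\le8F^2.\tag{14}$$

At least $k/4$ of these $l$ are odd. Since $2N$ is a power of two, multiplication by an odd number permutes the elements of order at least $k$. Summing (14) over all such $d$ shows that these elements contribute at most $64NF^2/k$ to the sum in (12).

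Every other element equals $\pm ld$ with $d=2N/k$ and $0\le l\le k/2$. This $d$ has order $k$, so (14) bounds their contribution by $16F^2$. Hence $M(M-1)\le80NF^2/k$, which gives $F^2\ge M^2K/(320N)$. This proves the first assertion.

*Step 3: the choice of plaintexts.* Choose $x_1$ with $\|\Delta_{x_1}\|_F=F$. The rows of $\mathbf U_2$ have squared norm $N$, so $\sum_u\Delta_{e_u}=\sum_jO_j=0$. By convexity, some $x_2=\sqrt{\mathcal E}\,e_u$ satisfies $\|\Delta_{x_1}-\Delta_{x_2}\|_F\ge F$.

*Step 4: the test.* Put $\delta=10^{-9}$, $\rho'=\min\{\rho,\frac12,\delta/F\}$ and $t=\rho'F\le\delta$. The adversary replaces $z$ by $\sqrt{\rho'/\rho}\,z+\sqrt{1-\rho'/\rho}\,\xi'$, where $\xi'$ is an independent standard Gaussian vector. The result has the law (4) with $\rho'$ in place of $\rho$, and this operation cannot increase the TV distance. Mark the corresponding quantities with a prime.

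We have $\mathrm{PNR}'\le2\rho'\le1$. By the first assertion, $\eta'\le18t$ and

$$3\mu^2MK\cdot\mathrm{PNR}'\le12MK\delta/F\le216\,\delta\sqrt{KN}\le N.$$

Theorem 1 therefore applies to both plaintexts, with $\varepsilon'\le268\cdot648\,t^2$.

Theorem 1.1 of [16] states that positive definite matrices $\Sigma_1,\Sigma_2$ satisfy

$$d_{\rm TV}\big(\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\big)\ge\tfrac1{100}\min\big\{1,\|\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2}-\mathbf I\|_F\big\}.$$

Here $\Sigma'_{x_1}\preceq\frac32\mathbf I$ and $\|\Sigma'_{x_1}-\Sigma'_{x_2}\|_F\ge t$. So the Gaussian likelihood-ratio test separates $g'_{x_1}$ and $g'_{x_2}$ by at least $t/150$. Applied to the actual distributions, it gives

$$A_{\rm TV}\ge\frac t{150}-2\varepsilon'\ge\frac t{300}\ge\frac\delta{300}\min\{1,\rho F\}.\qquad\square$$

### Proof of Theorem 5

Let $x_1,x_2\in\mathcal X$ be positive multiples of the indicators of subspaces $V_1,V_2\subseteq\mathbb F_2^n$ of sizes $K$ and $K/2$. With $a=\sqrt{K/N}$, the corresponding vectors $y$ are $a\,1_{V_1^\perp}$ and $(a/\sqrt2)\,1_{V_2^\perp}$.

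Suppose that $w\in\mathbb R^M$ satisfies $w^Th_j\in\{0,\pm1\}$ for all $j$, and $|w^Th_0|=1$. By (4),

$$\mathbb E\cos\frac{2\pi w^Tz}{a\sqrt\rho}=\exp\Big(-\frac{2\pi^2N\|w\|^2}{K\cdot\mathrm{PNR}}\Big)\prod_j\cos\frac{2\pi y_j\,w^Th_j}a.$$

For $x_1$, the product equals one. For $x_2$, the factor $j=0$ has modulus $|\cos(\sqrt2\pi)|<\frac13$. The test function is bounded by one, so

$$A_{\rm TV}\ge\tfrac13\exp\Big(-\frac{2\pi^2N\|w\|^2}{K\cdot\mathrm{PNR}}\Big).$$

The choice $w=e_0$ proves the first bound.

For the second, let $\Omega$ index a subgroup of order $M$ of the row group, and take $w=h_0/M$. Then $w^Th_j$ is the average over this subgroup of the homomorphism $\chi\mapsto\chi(0)\chi(j)$. It therefore lies in $\{0,1\}$, and it equals one for $j=0$. Since $\|w\|^2=1/M$, the second bound follows. □
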